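\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\done}{\hfill\rule{2.1mm}{2.1mm}}

\title{How Much Must a Bidirectional Relay Learn\\ about the Function It Delivers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes A and B observe correlated finite memoryless sources $X$ and $Y$. Each sends one message to a relay, the relay broadcasts one message, and both nodes must recover $Z=f(X,Y)$. Ravi and Dey showed that under zero error and full support, the relay can always compute $Z$. We ask how ignorant the relay can remain when the error probability only has to vanish. We give a single-letter formula for the least broadcast rate at which the relay's equivocation about $Z$ is $\Delta$ bits per symbol, the uplink rates being free. Under vanishing block error, the formula is exact for every $f$ and every $\Delta\le\min\{H(Z),r_0\}$, where $r_0$ is an explicit threshold that exceeds $I(X;Y)/2$ for dependent sources. This is the whole feasible range for quasi-independent sources, which include the uniform distribution on any support. Under vanishing symbol error, the formula is exact on the whole feasible range for every source. We also determine, for all sources and functions under block error, when the optimal broadcast rate forces the equivocation per symbol to vanish. Finally, for complete confusability graphs and under an explicit mutual information condition, we show that the cutset bound is the rate region. This holds under block error for quasi-independent sources and under symbol error in general.
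\end{abstract}

\section{Introduction}

An intermediate node can reduce the traffic in a network by computing on the data that it receives. One expects that such a node has to learn the result of the computation. We examine this expectation in the relay network of Ravi and Dey \cite{RD}. Nodes A and B observe $X^n$ and $Y^n$ and send messages at rates $R_A$ and $R_B$ to a relay C. The relay broadcasts a message at rate $R_C$, from which both nodes recover $Z_i=f(X_i,Y_i)$ for all $i$. The exchange of the sources themselves over this network was studied earlier in \cite{WWW,SuEG}.

The least possible broadcast rate is
\[
R_0\triangleq\max\{H(Z|X),H(Z|Y)\},
\]
and a relay that knows $Z^n$ attains it. By \cite[Theorem~4]{RD}, if $p_{XY}$ has full support, then the relay can compute $Z^n$ in every zero-error scheme. Under $\epsilon$-error, that is, vanishing block error, \cite[Theorem~5]{RD} gives two schemes. When the confusability graphs are complete, these lie at opposite extremes. In the first, the relay decodes both sources and can broadcast at rate $R_0$. In the second, it adds two bin indices without decoding, but it must then broadcast enough for the nodes to exchange their sources.

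This suggests the following question. \emph{Can the relay broadcast at rate $R_0$ without learning the function, and what does a given amount of ignorance cost in broadcast rate?} The nodes share no secret key. They cannot generate one beforehand either, since each speaks once, before hearing anything.

Our scheme hides the order of the data. Each node cuts its sequence into blocks of logarithmic length and sends the blocks in sorted order. The relay uses the correlation between the sources to find which blocks belong together. It can then evaluate $f$ on the blocks without knowing where they came from. A converse shows that the resulting tradeoff is optimal. The main difficulty is the block error criterion, since the relay fails to match a growing number of blocks and matches some others wrongly. We show that, below an explicit threshold, both defects can be repaired at vanishing rate and with no further round of communication.

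Tyagi, Narayan and Gupta \cite{TNG} showed that two terminals can compute $Z$ while concealing it from a listener if $H(Z)<I(X;Y)$, and only if $H(Z)\le I(X;Y)$. They did not constrain the communication rates. Kittichokechai, Schaefer and Caire \cite{KSC} gave inner and outer bounds for generating a secret key through an untrusted relay. Exact regions for key generation are known when the relay has both sources \cite{KSC,LCV}. K\"orner--Marton coding \cite{KM} and its extensions \cite{KP} let a receiver compute a function without decoding the sources, but they use algebraic structure and reveal the function to the receiver.

Several of our ingredients are known. The saving obtained by discarding order is studied in \cite{VG}, and its use for secrecy in \cite{IKOS}. Matching two correlated lists is the database alignment problem. Exact alignment was studied by Cullina, Mittal and Kiyavash \cite{CMK}. Shirani, Garg and Erkip \cite{SGE} showed that $I(X;Y)$ is the threshold for aligning almost all entries. Our matching rule is a two-sided version of decoding with erasures \cite{Forney}. The factorization that we call quasi-independence was used by Csisz\'ar and Narayan \cite{CN} for the zero-undetected-error capacity. The three mutual informations in our formula are the coordinates of the region of tension of Prabhakaran and Prabhakaran \cite{PP}, and the last step of our converse is their single-letterization.

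\subsection{Contributions and organization of the paper}

\begin{itemize}
\item Theorem~\ref{thm:tradeoff} gives the least broadcast rate for equivocation $\Delta$. Under $\epsilon$-error it is exact for $\Delta\le\min\{H(Z),r_0\}$. This is the whole feasible range for quasi-independent sources, and at least half of it for every source. Under symbol error it is exact on the whole range.
\item Theorem~\ref{thm:knowledge} is an $\epsilon$-error counterpart of \cite[Theorem~4]{RD}. For all sources and all nonconstant functions, it gives a necessary and sufficient condition for the rate $R_0$ to force the equivocation per symbol to vanish.
\item Theorem~\ref{thm:inner} is a new inner bound, in which the uplink sum rate can be below $H(X,Y)$ without any algebraic structure.
\item Theorem~\ref{thm:region} gives the whole rate region when the confusability graphs are complete and $I(X;Y)$ is at most an explicit quantity $\kappa$. Under $\epsilon$-error it also requires quasi-independence.
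\end{itemize}
We do not determine the $\epsilon$-error tradeoff for $r_0<\Delta\le\min\{H(Z),I(X;Y)\}$. There our formula is only a lower bound.

Section~\ref{sec:model} contains the definitions, and Section~\ref{sec:results} states the results. The coding scheme is in Section~\ref{sec:ach}, and the remaining proofs are in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes.

\section{Problem formulation and preliminaries}
\label{sec:model}

The pairs $(X_i,Y_i)$ are i.i.d.\ with distribution $p$ on a finite set $\cX\times\cY$. The marginals are positive, and $S_{XY}$ is the support. Logarithms are to base $2$, $h$ is the binary entropy, $[k]=\{1,\dots,k\}$ and $u^+=\max\{u,0\}$. We use robust typicality \cite{OR}, with the joint typicality and covering lemmas of \cite{EGK}, and the standard bounds of the method of types \cite{CK}. For any $W$, the chain rule gives
\begin{align}
I(X;Y|W)-I(X;Y)&=I(W;Y|X)-I(W;Y)\notag\\
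&=I(W;X,Y)-I(W;X)-I(W;Y).\label{eq:identity}
\end{align}

\subsection{Codes and equivocation}

A code of length $n$ consists of fixed-length messages
\[
M_A=\phi_A(X^n),\qquad M_B=\phi_B(Y^n),\qquad M_C=\phi_C(M_A,M_B),
\]
and estimates $\hat Z_A^n=\psi_A(X^n,M_C)$ and $\hat Z_B^n=\psi_B(Y^n,M_C)$. All maps are deterministic. A sequence of codes has \emph{$\epsilon$-error}, as in \cite{RD}, if
\[
\Pr\{(\hat Z_A^n,\hat Z_B^n)\ne(Z^n,Z^n)\}\to0.
\]
It satisfies the weaker \emph{symbol error} criterion if
\[
\frac1n\sum_{i=1}^n\Pr\{(\hat Z_{A,i},\hat Z_{B,i})\ne(Z_i,Z_i)\}\to0.
\]

A tuple $(R_A,R_B,R_C,\Delta)$ is \emph{achievable} under a criterion if some sequence of codes meets the criterion, has rates asymptotically at most $R_A,R_B,R_C$, and satisfies
\[
\liminf_{n\to\infty}\frac1nH(Z^n|M_A,M_B)\ge\Delta .
\]
The set of achievable tuples is closed, by a diagonal argument. Its section at $\Delta=0$ is the \emph{rate region}. For $\Delta\ge0$, let $R^*_\epsilon(\Delta)$ be the least $R_C$ that is achievable under $\epsilon$-error with equivocation $\Delta$ and some $R_A,R_B$. Define $R^*_s(\Delta)$ in the same way for symbol error. Clearly $R^*_s(\Delta)\le R^*_\epsilon(\Delta)$.

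\subsection{Graph theoretic definitions}

In the confusability graph $G^f_{X|Y}$, two symbols $x,x'$ are adjacent if $f(x,y)\ne f(x',y)$ for some $y$ with $(x,y),(x',y)\in S_{XY}$. The graph $G^f_{Y|X}$ is defined symmetrically.

The $f$-modified rook's graph of \cite{RD} joins two points of $S_{XY}$ that share a row or a column and have different values of $f$. We need the rook's moves that it omits.

\begin{definition}
Join two points of $S_{XY}$ if they share a row or a column and have the same value of $f$. Let $K$ be the connected component that contains $(X,Y)$, and let
\[
\kappa\triangleq\max\{I(K;X),I(K;Y)\}.
\]
\end{definition}

Thus $K$ is the G\'acs--K\"orner common part \cite{GK} of $(X,Z)$ and $(Y,Z)$. It determines $Z$, and it is determined by each of these pairs. Hence $H(K|X)=H(Z|X)$ and $H(K|Y)=H(Z|Y)$. It follows that $R_0=H(K)-\min\{I(K;X),I(K;Y)\}$, and \eqref{eq:identity} gives
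\begin{equation}
I(X;Y|K)-I(X;Y)=R_0-\kappa.\label{eq:K}
\end{equation}

\subsection{Two single-letter quantities}

Call a finite random variable $W$, jointly distributed with $(X,Y)$, \emph{admissible} if $Z$ is a function of $W$. Define
\begin{equation}
\rho(\Delta)\triangleq\min_{W\text{ admissible}}\max\big\{I(W;Y|X),\ I(W;X|Y),\ I(X;Y|W)-I(X;Y)+\Delta\big\}.\label{eq:rho}
\end{equation}
Each of the three terms is an average of a continuous function of the posterior $p_{XY|W=w}$. Admissibility restricts the posterior to a compact set. By Carath\'eodory's theorem, it suffices to take $|\cW|\le|\cX||\cY|+3$, and the minimum is attained. The function $\rho$ is continuous and nondecreasing.

Let $\cQ$ be the set of distributions $q$ on $S_{XY}$ with the same marginals as $p$, and let $I_q$ be the mutual information under $q$. Define
\begin{equation}
r_0\triangleq\min_{q\in\cQ}\max\Big\{I_q,\ \tfrac12I(X;Y)+D(q\|p)\Big\}.\label{eq:r0}
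\end{equation}

\begin{definition}
The source is \emph{quasi-independent} if $p(x,y)=\lambda(x)\mu(y)$ on $S_{XY}$ for some positive functions $\lambda,\mu$.
\end{definition}

These are the sources obtained by conditioning two independent variables on an event. They include the uniform distribution on any support, and hence Examples~1 and~2 of \cite{RD}. A source with full support is quasi-independent only if it is independent.

\begin{lemma}
\label{lem:r0}
We have $r_0\le I(X;Y)$, with equality for quasi-independent sources. If $I(X;Y)>0$, then $r_0>I(X;Y)/2$.
\end{lemma}
\begin{IEEEproof}
The maximum in \eqref{eq:r0} equals $I(X;Y)$ at $q=p$, and it exceeds $I(X;Y)/2$ at every other $q$. The minimum is attained, so both inequalities follow. For $q\in\cQ$,
\[
I_q-D(q\|p)=\sum_{x,y}q(x,y)\log\frac{p(x,y)}{p(x)p(y)} .
\]
For a quasi-independent source, the right side depends only on the marginals of $q$, so it equals $I(X;Y)$. Hence $I_q\ge I(X;Y)$ on $\cQ$.
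\end{IEEEproof}

\section{Results}
\label{sec:results}

\subsection{Results on the relay's knowledge}

\begin{theorem}[Broadcast rate and equivocation]
\label{thm:tradeoff}
Let $\Delta_{\max}=\min\{H(Z),I(X;Y)\}$. The following hold for every source and every function.
\begin{enumerate}[(a)]
\item No equivocation above $\Delta_{\max}$ is achievable under either criterion.
\item $R^*_\epsilon(\Delta)=\rho(\Delta)$ for $0\le\Delta\le\min\{H(Z),r_0\}$. For quasi-independent sources, this range is $[0,\Delta_{\max}]$.
\item $R^*_s(\Delta)=\rho(\Delta)$ for $0\le\Delta\le\Delta_{\max}$.
\end{enumerate}
\end{theorem}

Part~(a) is the secret key bound used in \cite{TNG}. The lower bound in (b) and (c) uses only $H(Z^n|M_C)$. So, in the stated ranges, hiding the function from the relay costs no more broadcast rate than hiding it from an outsider who hears only the broadcast. If $H(Z)\le r_0$, then $\rho(H(Z))$ is the least $\epsilon$-error broadcast rate at which the relay learns only $o(n)$ bits about $Z^n$.

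\begin{theorem}[Relay's knowledge at the optimal rate]
\label{thm:knowledge}
Consider sequences of $\epsilon$-error codes with broadcast rate $R_0$.
\begin{enumerate}[(a)]
\item Some such sequence has equivocation at least $\min\{H(Z),r_0,\kappa\}$.
\item If $H(Z|X)=H(Z|Y)$, then every such sequence satisfies
\[
\limsup_{n\to\infty}\frac1nH(Z^n|M_A,M_B)\le\min\{H(Z),I(X;Y),\kappa\}.
\]
\item Let $H(Z)>0$. Every such sequence has $H(Z^n|M_A,M_B)=o(n)$ if and only if $I(X;Y)=0$ or $\kappa=0$.
\end{enumerate}
\end{theorem}

For quasi-independent sources with $H(Z|X)=H(Z|Y)$, the bounds in (a) and (b) coincide.

\begin{example}
Let $(X,Y)$ be uniform on the pairs of distinct elements of $\{1,2,3\}$, and let $Z$ indicate whether $X>Y$. This is Example~2 of \cite{RD}, taken from \cite{OR}. Here $K=Z$, $R_0=1/3$, $\kappa=2/3$ and $r_0=I(X;Y)=\log(3/2)\approx0.585$. At the optimal broadcast rate, the equivocation can therefore be $\log(3/2)$. No broadcast rate allows more.
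\end{example}

\begin{example}
Let $X$ be uniform on $\mathbb Z_8$, and let $Y=X+N$, where $N$ is independent of $X$ and uniform on $\{0,1,2,3\}$. Let $Z=\lfloor N/2\rfloor$. Then $R_0=H(Z)=I(X;Y)=r_0=1$. Viewed as a bipartite graph between $\cX$ and $\cY$, each level set of $f$ is a cycle with $16$ edges. Hence $K=Z$ and $\kappa=0$, so any positive equivocation needs a broadcast rate above $1$.

Let $W$ be a uniformly chosen path of four edges in this cycle that contains the edge $(X,Y)$. Then $I(W;Y|X)=I(W;X|Y)=5/4$ and $I(X;Y|W)=1/2$. Thus $1<R^*_\epsilon(1)\le5/4$, whereas exchanging the sources needs broadcast rate $2$.
\end{example}

\subsection{Results on the rate region}

The order of the blocks is never transmitted, so hiding it also saves uplink rate. All our achievability statements follow from the next theorem.

\begin{theorem}[Inner bound]
\label{thm:inner}
Let $W$ be admissible and $r\ge0$. Suppose that
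\begin{gather*}
R_A\ge H(X|Y),\qquad R_B\ge H(Y|X),\qquad R_A+R_B\ge H(X,Y)-r,\\
R_C\ge\max\{I(W;Y|X),\ I(W;X|Y),\ I(X;Y|W)-I(X;Y)+r\},\\
\Delta\le\min\{H(Z),r\}.
\end{gather*}
Then $(R_A,R_B,R_C,\Delta)$ is achievable under $\epsilon$-error if $r\le r_0$, and under symbol error if $r\le I(X;Y)$.
\end{theorem}

To compare this with \cite[Theorem~5]{RD}, suppose that both confusability graphs are complete. The first region there then requires $R_A+R_B\ge H(X,Y)$, and the second requires $R_C\ge\max\{H(X|Y),H(Y|X)\}$. If the latter quantity exceeds $R_0$, then every triple in their convex closure with $R_C=R_0$ has sum rate at least $H(X,Y)$. By \eqref{eq:K}, Theorem~\ref{thm:inner} with $W=K$ lowers this sum rate by $\min\{r_0,\kappa\}$ under the same error criterion.

\begin{theorem}[Rate region]
\label{thm:region}
Suppose that $G^f_{X|Y}$ and $G^f_{Y|X}$ are complete and that $I(X;Y)\le\kappa$. Then the rate region under symbol error is
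\[
\{(R_A,R_B,R_C):R_A\ge H(X|Y),\ R_B\ge H(Y|X),\ R_C\ge R_0\}.
\]
If the source is also quasi-independent, then this is the rate region under $\epsilon$-error. In both cases, every triple in the region is achievable with equivocation $\Delta_{\max}$.
\end{theorem}

This region is the cutset bound of \cite[Lemma~1]{RD}. Since $K$ determines $Z$, the condition $I(X;Y)\le\kappa$ holds whenever $I(X;Y)\le I(X;Z)$.

\begin{example}
Let $(X,Y)$ be uniform on $\{0,1,2\}^2\setminus\{(0,0)\}$, and let $Z=\min\{X,Y\}$. Both confusability graphs are complete, $I(X;Y)\approx0.123$ and $I(X;Z)\approx0.467$. So the $\epsilon$-error rate region is
\[
R_A,R_B\ge\tfrac34\log3+\tfrac14,\qquad R_C\ge\tfrac34\log3-\tfrac14 .
\]
Its corner lies outside the inner bound of \cite{RD}.
\end{example}

\begin{example}
Let $Z=X\cdot Y$ for a binary source with full support. Put $u=\Pr\{Y=1|X=1\}$ and $v=\Pr\{Y=1|X=0\}$, and suppose that $v\le u$. Pass $Z$ through the channel that outputs $1$ with probability $v$ on input $0$, and with probability $1-(1-u)v/u$ on input $1$. Given $X$, the output has the same law as $Y$. Hence $I(X;Y)\le I(X;Z)$, and Theorem~\ref{thm:region} applies.

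In particular, take a doubly symmetric binary source with crossover probability $\alpha\in(0,1/2)$. This example was used in \cite{RD} to show that its two schemes are incomparable, with the triples $(h(\alpha),h(\alpha),h(\alpha))$ and $(1,h(\alpha),h(\alpha)/2)$. Under symbol error, the cutset corner $(h(\alpha),h(\alpha),h(\alpha)/2)$ is achievable. Under $\epsilon$-error, Theorem~\ref{thm:inner} gives $(1-r_0,h(\alpha),h(\alpha)/2)$, which is more than halfway from the second triple to the corner.
\end{example}

\section{Achievability: Proof of Theorem~\ref{thm:inner}}
\label{sec:ach}

If $r=0$, the relay can recover both sources by Slepian--Wolf coding \cite{SW} and bin $Z^n$ at rate $R_0\le R_C$. So let $r>0$. Put $\bar r=r_0$ for $\epsilon$-error and $\bar r=I(X;Y)$ for symbol error. Since the achievable set is closed, we may assume that $r<\bar r$. Fix $\eta>0$ with $r+2\eta<\bar r$.

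Typicality is taken with a small parameter $\tau$. Let $\delta=\delta(\tau)>0$ be a slack that is valid in all the standard typicality estimates below, with $\delta\to0$ as $\tau\to0$. We achieve the rates and the equivocation up to $O(\delta)$, which suffices. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''.

\subsection{Blocks and links}

Let
\[
m=\lfloor(\log n)/r\rfloor,\qquad k=m\lfloor n/m^2\rfloor .
\]
Then $\log k=m(r+o(1))$ and $0\le n-km<m^2$. The last $n-km$ source symbols are exchanged uncoded. The others are cut into blocks $\bX_j\in\cX^m$ and $\bY_j\in\cY^m$, with function values $\bZ_j$, for $j\in[k]$. We call $j$ the \emph{position} of these blocks.

Node A sorts its blocks lexicographically, breaking ties by position, and obtains a list $L_X$. The place of a block in $L_X$ is its \emph{A-rank}, and $\pi_A(\ell)$ is the position of the block of A-rank $\ell$. Define $L_Y$, B-ranks and $\pi_B$ in the same way. A sorted list carries the same information as the multiset of its entries.

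\begin{lemma}
\label{lem:count}
Let $\cU$ be a set of size $2^{O(m)}$, let $\theta\ge0$, and let $\beta=\beta_n\to0$.
\begin{enumerate}[(i)]
\item Fix $T_1,\dots,T_k\subseteq\cU$. At most $2^{n(\theta+o(1))}$ sequences in $\cU^k$ satisfy $u_\ell\in T_\ell$ and $|T_\ell|\le2^{m\theta}$ for all but at most $\beta k$ indices $\ell$.
\item Fix $T\subseteq\cU$ with $|T|\le2^{m\theta}$. At most $2^{n((\theta-r)^++o(1))}$ multisets of $k$ elements of $\cU$ have at most $\beta k$ elements outside $T$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In both parts, the exceptional entries can be chosen in at most $2^k(|\cU|+1)^{\beta k}=2^{o(n)}$ ways. In (i), the other entries can be chosen in at most $2^{km\theta}$ ways. In (ii), they form a multiset of at most $k$ elements of $T$. The number of these is $\binom{|T|+k}{k}\le(e(1+|T|/k))^k$.
\end{IEEEproof}

Call an entry $\bx$ of $L_X$ and an entry $\by$ of $L_Y$ \emph{neighbors} if their empirical mutual information is at least $r+\eta$. Since $r+\eta<I(X;Y)$, jointly typical blocks are neighbors when $\tau$ is small. We \emph{link} two entries if they are jointly typical and neither has another neighbor.

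The links form a partial matching that depends only on $(L_X,L_Y)$. A linked block occurs exactly once in its list, since a second copy would be another neighbor of its partner. A position is \emph{clean} if its two blocks are linked to each other, and \emph{dirty} otherwise. A link between blocks at different positions is \emph{false}.

\begin{lemma}
\label{lem:dirty}
There is $\gamma>0$ such that w.h.p.\ at most $\beta k$ positions are dirty, where $\beta=2^{-\gamma m}$.
\end{lemma}
\begin{IEEEproof}
The pair $(\bX_j,\bY_j)$ is atypical with probability exponentially small in $m$. Blocks at different positions are independent, and $D(q\|p_Xp_Y)\ge I_q$ for every joint type $q$. So the probability that $\bX_j$ or $\bY_j$ has a neighbor at another position is at most
\[
2k(m+1)^{|\cX||\cY|}2^{-m(r+\eta)}=2^{-m(\eta-o(1))}.
\]
Hence, for some $\gamma>0$ and all large $n$, each position is dirty with probability at most $2^{-2\gamma m}$. Markov's inequality completes the proof.
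\end{IEEEproof}

From now on $\beta=2^{-\gamma m}$. The next lemma says that every false link involves a position at which one of the encoders can see that something is unusual. It is the only place where $r_0$ is used.

\begin{lemma}
\label{lem:false}
Suppose that $r+2\eta<r_0$ and that $\tau$ is small enough. Then w.h.p., for every false link $(\bX_i,\bY_j)$, at least one of the blocks $\bY_i$ and $\bX_j$ is atypical for its marginal distribution.
\end{lemma}
\begin{IEEEproof}
Put $E=r_0-I(X;Y)/2$. By \eqref{eq:r0}, every $q\in\cQ$ with $I_q\le r+\eta$ has $D(q\|p)\ge E$. Now let $q$ be a distribution on $S_{XY}$ with $I_q\le r+\eta$ whose marginals are within $\tau$ of those of $p$. By compactness and continuity, for small $\tau$ every such $q$ satisfies
\begin{equation}
D(q\|p)-D(q_X\|p_X)\ge E-\eta,\qquad D(q\|p)-D(q_Y\|p_Y)\ge E-\eta .\label{eq:exponent}
\end{equation}

Fix $i\ne j$. Suppose that $\bX_i$ is linked to $\bY_j$, and that $\bY_i$ and $\bX_j$ are typical. Then the following three events occur.
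\begin{enumerate}[(i)]
\item The pair $(\bX_i,\bY_j)$ is jointly typical.
\item The block $\bY_i$ is typical and is not a neighbor of $\bX_i$.
\item The block $\bX_j$ is typical and is not a neighbor of $\bY_j$.
\end{enumerate}
Event (i) has probability at most $2^{-m(I(X;Y)-\delta)}$. Condition on a jointly typical value of $(\bX_i,\bY_j)$. Then (ii) and (iii) are independent. The pair $(\bX_i,\bY_i)$ has a given joint type $q$ with conditional probability at most $2^{-m(D(q\|p)-D(q_X\|p_X))}$, and only types on $S_{XY}$ occur. By \eqref{eq:exponent}, event (ii) has conditional probability at most $(m+1)^{|\cX||\cY|}2^{-m(E-\eta)}$. The same bound holds for (iii).

The union bound over all $i\ne j$ is therefore
\[
k^2(m+1)^{2|\cX||\cY|}\,2^{-m(I(X;Y)-\delta+2E-2\eta)}=2^{-m(2(r_0-r-\eta)-\delta-o(1))}.
\]
This tends to zero when $\delta<2\eta$.
\end{IEEEproof}

We now describe the code. All bin assignments are uniformly random and independent of everything else. If a receiver has at most $2^{nR}$ candidates for an object, then a bin index of rate $R+\delta$ removes all wrong candidates w.h.p. We analyze each step with the correct outputs of the earlier steps, and finish with a union bound over the steps.

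\subsection{Sending the sorted lists}

Node A sends a bin index of $L_X$ at rate $R_A+3\delta$, and node B sends one of $L_Y$ at rate $R_B+3\delta$.

Consider the multisets of $k$ pairs of blocks in which at most $\beta k$ pairs are not jointly typical. Let $\cP$ be the set of pairs of sorted lists that arise from them. By Lemma~\ref{lem:dirty}, $(L_X,L_Y)\in\cP$ w.h.p. Lemma~\ref{lem:count}(ii) gives
\[
|\cP|\le2^{n(H(X,Y)-r+2\delta)}.
\]
By Lemma~\ref{lem:count}(i), at most $2^{n(H(X|Y)+2\delta)}$ members of $\cP$ have a given second list. Likewise, at most $2^{n(H(Y|X)+2\delta)}$ have a given first list. These three counts bound the three error events of Slepian--Wolf decoding. So w.h.p.\ the relay recovers $(L_X,L_Y)$, and it can form the links.

\subsection{Repair}
\label{sec:repair}

This step is used only for $\epsilon$-error. It adds $o(n)$ bits to each message.

As part of the code, choose a uniformly random partition of $[k]$ into \emph{groups} of size $m$. We apply this partition to positions, to A-ranks and to B-ranks. A rank is called dirty if its position is dirty. Let $t=\lceil2r/\gamma\rceil$, which is a constant. The three dirty sets are independent of the partition. If they have size at most $\beta k$, then the probability that some group meets one of them in more than $t$ elements is at most
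\[
3k\binom mt\beta^t\le3km^t2^{-2rm}\to0 .
\]
We may thus assume that each group has at most $t$ dirty members in each of the three numberings.

Identify blocks and positions with elements of a finite field $\mathbb F$, where $|\mathbb F|\ge\max\{k,|\cX|^m,|\cY|^m\}$ and $\log|\mathbb F|=O(m)$. Fix a Reed--Solomon code over $\mathbb F$ of length $m$ and distance $2t+1$. A vector in $\mathbb F^m$ is determined by its syndrome together with any estimate that is wrong in at most $t$ coordinates. The syndrome has $O(m)$ bits.

\smallskip
\noindent\textbf{Encoding at nodes A and B}:
For each group $G$, node A sends
\begin{enumerate}[(1)]
\item the syndrome of $(\bX_j)_{j\in G}$;
\item the syndrome of $(\pi_A(\ell))_{\ell\in G}$;
\item the index of $G$ and the whole vector $(\bX_j)_{j\in G}$, if one of these blocks is atypical.
\end{enumerate}
Node B does the same with its own data. An atypical block lies at a dirty position, so we reserve space in (3) for $\beta k$ groups and declare an error if more is needed. The total length is $O(k)+O(\beta km^2)=o(n)$.

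\smallskip
\noindent\textbf{Removing false links at the relay}:
Suppose that B has sent $(\bY_j)_{j\in G}$ in (3). For $j\in G$, the relay estimates $\bX_j$ by the block linked to $\bY_j$, or arbitrarily if there is none. The estimate is correct at every clean position. So the relay recovers $(\bX_j)_{j\in G}$ from A's syndrome (1). It treats the groups sent by A symmetrically.

The relay now knows the true pair at every position where either block is atypical. It deletes each link that contains exactly one of the two blocks of such a pair. Linked blocks occur only once in their lists, so these are precisely the false links that involve such a position. By Lemma~\ref{lem:false}, they are w.h.p.\ all the false links. The remaining links are those of the clean positions.

\smallskip
\noindent\textbf{Delivering the dirty blocks}:
Consider a group $G$ that contains an unlinked A-rank. The relay broadcasts the index of $G$ and A's syndrome (2) for $G$. For each $\ell\in G$, it also broadcasts a flag and one block. If rank $\ell$ is linked, this block is its partner in $L_Y$. Otherwise it is the entry of $L_X$ of rank $\ell$.

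Each partner occurs exactly once among B's blocks, and its position there is $\pi_A(\ell)$. So B learns $\pi_A(\ell)$ for every linked $\ell\in G$. At most $t$ values are missing, and the syndrome supplies them. In this way B obtains $(j,\bX_j)$ for every dirty position $j$, and it computes $\bZ_j$.

A symmetric message serves A. Each of the two messages involves at most $\beta k$ groups, so their length is $O(\beta km^2)=o(n)$.

\subsection{Broadcasting the function}

Write
\[
a=I(W;X),\qquad b=I(W;Y),\qquad c=I(W;X,Y),\qquad s=\min\{r,c\},
\]
and assume by symmetry that $a\le b$. Let $Z=g(W)$.

By the covering lemma, there is a fixed set $\cC\subseteq\cW^m$ of size at most $2^{m(c+\delta)}$ that w.h.p.\ contains a word jointly typical with $(\bX_1,\bY_1)$. For $(\bx,\by)\in S_{XY}^m$, let $\bw(\bx,\by)$ be such a word if one exists. Otherwise let it be any word with $p(x_i,y_i,w_i)>0$ for all $i$. In both cases $g(w_i)=f(x_i,y_i)$ for all $i$.

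The relay labels both ends of each link $(\bx,\by)$ with $\bw(\bx,\by)$, and it labels unlinked entries with a special symbol. Let $V_A$ and $V_B$ be the sequences of labels along $L_X$ and $L_Y$. They are two arrangements of the same multiset $V$. The relay broadcasts three bin indices, one each for $V$, $V_A$ and $V_B$. We now count the receivers' candidates.

Let $\cC(\bx)$ be the set of words of $\cC$ that are jointly typical with $\bx$. Let $V(\bx)$ be the set of those words of $\cC(\bx)$ that occur in $V$.

\begin{lemma}
\label{lem:labels}
W.h.p., for all but $o(k)$ positions $j$, the label of $\bX_j$ belongs to $V(\bX_j)$, and
\[
|\cC(\bX_j)|\le2^{m(c-a+3\delta)},\qquad|V(\bX_j)|\le2^{m((s-a)^++4\delta)}.
\]
The same holds for $\bY_j$, with $b$ in place of $a$.
\end{lemma}
\begin{IEEEproof}
The label belongs to $V(\bX_j)$ whenever $j$ is clean and the covering succeeds for $(\bX_j,\bY_j)$. This has probability $1-o(1)$. Any fixed word is jointly typical with $\bX_j$ with probability at most $2^{-m(a-\delta)}$. So $|\cC(\bX_j)|$ has mean at most $2^{m(c-a+2\delta)}$, and the first bound also holds with probability $1-o(1)$. By Markov's inequality, w.h.p.\ both properties hold for all but $o(k)$ positions.

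For $\bw\in\cC$, let $N(\bw)$ be the number of positions $j$ at which $\bX_j$ is jointly typical with $\bw$. It is binomial with mean $\nu\le2^{m(r-a+2\delta)}$. Put $N^*=2^{m((r-a)^++3\delta)}$. For large $n$, the Chernoff bound gives
\[
\Pr\{N(\bw)\ge N^*\}\le(e\nu/N^*)^{N^*}\le2^{-N^*}.
\]
This is doubly exponentially small in $m$, so w.h.p.\ $N(\bw)<N^*$ for all $\bw\in\cC$. Since $V$ has $k$ elements, we then have $\sum_j|V(\bX_j)|\le kN^*$. Thus $|V(\bX_j)|\le mN^*$ for all but $k/m$ positions. The second bound follows, because $V(\bX_j)\subseteq\cC(\bX_j)$ and $\min\{c-a,(r-a)^+\}=(s-a)^+$.
\end{IEEEproof}

By Lemmas~\ref{lem:labels} and~\ref{lem:count}(ii), $V$ lies w.h.p.\ in a fixed set of size $2^{n(c-s+O(\delta))}$. Lemma~\ref{lem:count}(i), applied to the sets $\cC(\bX_j)$, gives A at most $2^{n(c-a+O(\delta))}$ candidates for $V_A$, and hence for $V$. Node A uses the smaller of these two sets of candidates, and B does the same with $b$ in place of $a$. Since $a\le b$, one bin index of rate $c-\max\{a,s\}+O(\delta)$ lets both nodes recover $V$.

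Once $V$ is known, we apply Lemma~\ref{lem:count}(i) to the sets $V(\bX_j)$. It shows that A recovers $V_A$ from a bin index of rate $(s-a)^++O(\delta)$. Similarly, B recovers $V_B$ from one of rate $(s-b)^++O(\delta)$. Up to $O(\delta)$, the total rate is
\begin{align*}
c-\max\{a,s\}+(s-a)^++(s-b)^+&=c-a+(s-b)^+\\
&\le\max\{c-a,\ c-a-b+r\}\ \le\ R_C .
\end{align*}
The last step uses $c-a=I(W;Y|X)$ and \eqref{eq:identity}.

Each node undoes its own sorting and applies $g$ to the labels. This gives $\bZ_j$ at every clean position. By Lemma~\ref{lem:dirty}, the symbol error criterion is met. With the repair of Section~\ref{sec:repair}, both nodes also obtain $\bZ_j$ at every dirty position, so the $\epsilon$-error criterion is met. In either case, we fix bin assignments and a partition for which the error is at most its average. The code is then deterministic.

\subsection{Equivocation}

Let $P$ be the multiset of the pairs $(\bX_j,\bY_j)$, and let $L_Z$ be the multiset of the blocks $\bZ_j$. The messages $(M_A,M_B)$ are determined by $P$ and $o(n)$ further bits. Given $P$, the sequence of pairs is a uniformly random arrangement of $P$. Hence $\bZ^k=(\bZ_1,\dots,\bZ_k)$ is a uniformly random arrangement of $L_Z$, and
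\[
H(Z^n|M_A,M_B)\ge H(\bZ^k|P)-o(n)=H(\bZ^k|L_Z)-o(n)=nH(Z)-H(L_Z)-o(n).
\]
W.h.p., all but $o(k)$ of the blocks $\bZ_j$ are typical. The multiset $L_Z$ takes $2^{O(n)}$ values in all, so Lemma~\ref{lem:count}(ii) gives
\[
H(L_Z)\le n\big((H(Z)-r)^++\delta+o(1)\big).
\]
The equivocation is therefore at least $\min\{H(Z),r\}-\delta$. Letting $\tau\to0$ proves Theorem~\ref{thm:inner}. \done

\section{Optimality: Proofs of Theorems~\ref{thm:tradeoff}, \ref{thm:knowledge} and~\ref{thm:region}}
\label{sec:conv}

\begin{lemma}
\label{lem:converse}
Consider a sequence of codes that meets the symbol error criterion, and let $\Delta_n=\frac1nH(Z^n|M_A,M_B)$. Then
\[
\Delta_n\le\Delta_{\max}+o(1)\qquad\text{and}\qquad\rho(\Delta_n)\le\tfrac1nH(M_C)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
Fano's inequality, applied to each symbol, gives
\begin{equation}
H(Z^n|M_C,X^n)=o(n),\qquad H(Z^n|M_C,Y^n)=o(n).\label{eq:fano}
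\end{equation}
Put $M=(M_A,M_B)$. Then
\[
n\Delta_n\le I(X^n;Y^n|M)+H(Z^n|M,X^n)+H(Z^n|M,Y^n)\le nI(X;Y)+o(n).
\]
Here we used twice that conditioning on a function of one argument does not increase mutual information. Also $\Delta_n\le H(Z)$, so the first claim holds.

Let $U=(M_C,Z^n)$, which is a function of $(X^n,Y^n)$. By \eqref{eq:fano},
\begin{align}
I(U;Y^n|X^n)&=H(U|X^n)\le H(M_C)+o(n),\label{eq:c1}\\
I(U;X^n|Y^n)&=H(U|Y^n)\le H(M_C)+o(n).\label{eq:c2}
\end{align}
Moreover, $H(U)=H(M_C)+H(Z^n|M_C)\ge H(M_C)+n\Delta_n$. The identity \eqref{eq:identity} now gives
\begin{align}
I(X^n;Y^n|U)-nI(X;Y)+n\Delta_n&=H(U|X^n)+H(U|Y^n)-H(U)+n\Delta_n\notag\\
&\le H(M_C)+o(n).\label{eq:c3}
\end{align}

Let $W_i=(U,X^{i-1},Y^{i-1})$. Since the source is memoryless,
\[
I(U;Y^n|X^n)=\sum_i\big[H(Y_i|X_i)-H(Y_i|U,X^n,Y^{i-1})\big]\ge\sum_iI(W_i;Y_i|X_i).
\]
In the same way, $I(U;X^n|Y^n)\ge\sum_iI(W_i;X_i|Y_i)$. Also,
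\[
I(X^n;Y^n|U)=\sum_{i,j}I(X_i;Y_j|U,X^{i-1},Y^{j-1})\ge\sum_iI(X_i;Y_i|W_i).
\]
Let $J$ be uniform on $[n]$ and independent of the sources, and put $W=(W_J,J)$. The pair $(X_J,Y_J)$ has law $p$ and is independent of $J$. The variable $W$ determines $Z_J$, so it is admissible. By \eqref{eq:c1}--\eqref{eq:c3}, each of the three terms in \eqref{eq:rho} at $\Delta=\Delta_n$ is at most $\frac1nH(M_C)+o(1)$ for this $W$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Lemma~\ref{lem:converse} gives part~(a). Since $\rho$ is continuous and nondecreasing, it also gives $\rho(\Delta)\le R^*_s(\Delta)\le R^*_\epsilon(\Delta)$. For the reverse inequalities in (b) and (c), apply Theorem~\ref{thm:inner} with $r=\Delta$ and a minimizer $W$ in \eqref{eq:rho}. The statement about quasi-independent sources follows from Lemma~\ref{lem:r0}. \done

\subsection{Proof of Theorem~\ref{thm:knowledge}}

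\emph{Proof of part (a)}: Apply Theorem~\ref{thm:inner} with $W=K$ and $r=\min\{r_0,\kappa\}$. By \eqref{eq:K}, the required broadcast rate is $\max\{R_0,R_0-\kappa+r\}=R_0$.

\emph{Proof of part (b)}: Let $\Delta=\limsup\Delta_n$. Lemma~\ref{lem:converse} gives $\Delta\le\Delta_{\max}$ and $\rho(\Delta)\le R_0$. Let $W$ attain $\rho(\Delta)$. Since $Z$ is a function of $W$ and also of $(X,Y)$,
\[
I(W;Y|X)=H(Z|X)+I(W;Y|X,Z),\qquad I(W;X|Y)=H(Z|Y)+I(W;X|Y,Z).
\]
By assumption $H(Z|X)=H(Z|Y)=R_0$, so the last term in each equation is zero. Thus, on $S_{XY}$, the law $p(w|x,y)$ is unchanged by a move within a row or a column that preserves $f$. It therefore depends only on the component $K$, and so $I(W;Y)\le I(K;Y)\le\kappa$. The third term of \eqref{eq:rho}, together with \eqref{eq:identity}, gives
\[
R_0\ge I(W;Y|X)-I(W;Y)+\Delta\ge R_0-\kappa+\Delta .
\]
Hence $\Delta\le\kappa$.

\emph{Proof of part (c)}: If $I(X;Y)=0$, then $\Delta_n\to0$ by Lemma~\ref{lem:converse}. If $\kappa=0$, then $H(Z|X)=H(K)=H(Z|Y)$, and $\Delta_n\to0$ by part~(b). Otherwise $r_0>0$ by Lemma~\ref{lem:r0}, and part~(a) gives codes with positive equivocation. \done

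\subsection{Proof of Theorem~\ref{thm:region}}

For achievability, apply Theorem~\ref{thm:inner} with $W=K$ and $r=I(X;Y)$. For quasi-independent sources, Lemma~\ref{lem:r0} allows this choice under $\epsilon$-error. The sum rate constraint becomes $R_A+R_B\ge H(X|Y)+H(Y|X)$, which is redundant. By \eqref{eq:K} and $I(X;Y)\le\kappa$, the required broadcast rate is $R_0$. The equivocation is $\Delta_{\max}$.

Under $\epsilon$-error, the converse is \cite[Lemma~1]{RD}. We check it under symbol error, following the argument of \cite{OR}. The bound $R_C\ge R_0$ follows from \eqref{eq:fano}.

For the uplink, fix $i$ and let $\Omega=(M_A,(Y_j)_{j\ne i})$. Then $\Omega-X_i-Y_i$ is a Markov chain, and $\hat Z_{B,i}=\psi(\Omega,Y_i)$ for some map $\psi$. Call $x$ \emph{consistent} with $\omega$ if $\psi(\omega,y)=f(x,y)$ whenever $(x,y)\in S_{XY}$. Since $G^f_{X|Y}$ is complete, at most one $x$ is consistent with each $\omega$. Let $p_{\min}$ be the least positive value of $p$. By the Markov chain,
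\[
\Pr\{X_i\text{ is not consistent with }\Omega\}\le\Pr\{\hat Z_{B,i}\ne Z_i\}/p_{\min}.
\]
So $X^n$ can be estimated from $(M_A,Y^n)$ with vanishing symbol error. Fano's inequality gives $H(X^n|M_A,Y^n)=o(n)$, and hence $R_A\ge H(X|Y)$. The bound on $R_B$ is symmetric. \done

\section{Conclusion}
\label{sec:concl}

Under $\epsilon$-error, a relay that broadcasts at the optimal rate is forced to learn a nonconstant function, up to $o(n)$ bits, exactly when the sources are independent or $\kappa=0$. Hiding the order of the source blocks attains the optimal tradeoff between broadcast rate and equivocation in the ranges of Theorem~\ref{thm:tradeoff}. The same code meets the cutset bound under the conditions of Theorem~\ref{thm:region}.

For sources that are not quasi-independent, we do not know whether $R^*_\epsilon(\Delta)=\rho(\Delta)$ when $r_0<\Delta\le\Delta_{\max}$. In that range, Lemma~\ref{lem:false} no longer excludes false links that neither encoder can anticipate. By Theorem~\ref{thm:tradeoff}(c), any better lower bound there would have to distinguish block error from symbol error.

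\end{document}
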